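# A Smoothness Threshold for Minibatched Gibbs Sampling on Continuous State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minibatching makes the cost of a Gibbs update depend on the local maximum energy $L$ of a factor graph rather than on its degree. For a continuous variable with analytic factors, Zhang and De Sa keep a constant fraction of the spectral gap at cost $O(L^2\log L)$. We study how far this can be improved. For $\alpha$-smooth factors of a variable in $[0,1]^d$, we show that keeping the whole gap takes $\Theta(L^2)$ factor evaluations if $\alpha>d/2$, $\Theta(L^2\log L)$ if $\alpha=d/2$, and $\Theta((L/\log L)^{d/\alpha}\log L)$ if $\alpha<d/2$. These costs are attained by an algorithm that reproduces plain Gibbs sampling exactly. Even when a constant fraction of the gap suffices, cost $O(L^2)$ is possible if and only if $\alpha>d/2$.

## 1 Introduction

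A Gibbs update redraws one variable of a graphical model from its conditional distribution. This is expensive when many factors depend on that variable. Zhang and De Sa [1] showed that Poisson-minibatching removes the dependence on the number of factors without biasing the chain. Their method for continuous variables, PGDA, evaluates a minibatch of $\Theta(L^2)$ factors at $\Theta(\log L)$ Chebyshev nodes. It requires analytic factors and a Metropolis-Hastings (M-H) correction, and it guarantees only part of the spectral gap.

In this paper, we show that analyticity, the correction, the loss of gap and the factor $\log L$ can all be removed together. We also locate the smoothness at which this stops being possible (Table 1).

To our knowledge, PGDA has the best previous guarantee for this problem. Zhang, Cooper and De Sa [2] proved a quadratic lower bound for minibatch M-H with a given proposal, and Yuan and Wang [3] sharpened the gap estimates for such chains. Neither work addresses the cost of finding where a continuous conditional puts its mass. Holzmüller and Bach [4] study that cost when one query returns the whole energy. Heinrich and Sindambiwe [5] developed multilevel sampling for *estimating* a parameter-dependent integral, and the exponent $d/2$ also separates their regimes. We use their decomposition, but our samplers do not need a uniformly accurate estimate of the energy.

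Our contributions are the following.

- We give an exact minibatched Gibbs update and prove that its cost is optimal at every smoothness. Under the assumptions of PGDA it runs in time $O(L^2)$.
- For $\alpha\le d/2$, we give a cheaper reversible update that keeps any fixed fraction of the gap.
- At $\alpha=d/2$, we prove that the costs of $\Omega(\log\log L)$ ranges of scales must add, although one evaluation depends on all of them.

| Factors | Source | Constant fraction of the gap | Whole gap |
|---|---|---|---|
| Analytic, $d=1$ | PGDA [1] | $O(L^2\log L)$ | no guarantee |
| Analytic, or $\alpha>d/2$ | this paper | $\Theta(L^2)$ | $\Theta(L^2)$ |
| $\alpha=d/2$ | this paper | $\Omega(L^2\log\log L)$, $O(L^2(\log\log L)^2)$ | $\Theta(L^2\log L)$ |
| $\alpha<d/2$ | this paper | $\Theta((L/\log L)^{d/\alpha})$ | $\Theta((L/\log L)^{d/\alpha}\log L)$ |

*Table 1: Expected factor evaluations per iteration.*

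### 1.1 Preliminaries and Definitions

A factor graph defines a density $\pi\propto\exp(\sum_\phi\phi)$ over variables that each take values in $\mathcal X=[0,1]^d$. Every factor comes with a known bound $M_\phi$ such that $0\le\phi\le M_\phi$. If $A[i]$ is the set of factors that depend on variable $i$, the local maximum energy is $L=\max_i\sum_{\phi\in A[i]}M_\phi$.

A factor is **$\alpha$-smooth** if, as a function of any one variable and on every cube of side $h$, it is within $M_\phi h^\alpha$ of a polynomial of degree at most $\lfloor\alpha\rfloor$. Up to constants, this is the Hölder class for non-integer $\alpha$. For integer $\alpha$ it is the Zygmund class, which is slightly larger than $C^\alpha$.

A **sampler** receives the graph, the bounds $M_\phi$ and the current state. It evaluates factors at adaptively chosen points and returns the next state. Its kernel $T$ must leave $\pi$ invariant. As in [2], it keeps no other information between iterations. Its spectral gap is
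$$\bar\gamma=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f},\qquad \mathcal E(f)=\frac12\iint(f(x)-f(y))^2\,\pi(dx)\,T(x,dy),$$
so reversibility is not required. We write $\gamma$ for the gap of plain random-scan Gibbs sampling.

The **cost** of a sampler is its largest expected number of evaluations per iteration, over all states and all $\alpha$-smooth models with local maximum energy at most $L$. Other computation is free unless we speak of running time. We fix $d$, $\alpha$ and the required gap ratio $\kappa$, and take $L$ large. Positive constants $c,C$ depend only on these fixed parameters.

## 2 Multilevel Poisson-Minibatching

In this section we fix a variable $i$ and the values of all the others, and write $\pi$ for the conditional density. By adding a zero factor, we may assume $\sum_{\phi\in A[i]}M_\phi=L$. A *random factor* equals $\phi$ with probability $M_\phi/L$.

Let $\mathcal D_j$ be the set of dyadic cubes of side $2^{-j}$, and let $Q_j(v)$ be the one containing $v$. On each cube of $\mathcal D_j$, let $I_j\phi$ interpolate $\phi$ at a rescaled fixed tensor grid of $(\lfloor\alpha\rfloor+1)^d$ nodes. Set $I_{-1}\phi=0$. Interpolation is bounded and reproduces polynomials of degree $\lfloor\alpha\rfloor$. Hence, for some constant $K$, the functions
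$$g_{\phi,j}=\frac12+\frac{I_j\phi-I_{j-1}\phi}{KM_\phi2^{-\alpha j}},\qquad h_\phi=\frac12-\frac{\phi-I_J\phi}{KM_\phi2^{-\alpha J}}$$
take values in $[0,1]$, for any final level $J$. On one cube of $\mathcal D_j$, the polynomial $g_{\phi,j}$ is determined by $O(1)$ evaluations. Taking expectations over a random factor, define
$$L_j=KL2^{-\alpha j},\qquad u_j=L_j\mathbf E g_{\phi,j},\qquad U_j=\sum_{k=0}^j u_k,\qquad \rho=\exp(-L_J\mathbf E h_\phi).$$
Then $\pi\propto e^{U_J}\rho$ and $e^{-L_J}\le\rho\le1$. To flip a coin with heads probability $\rho(v)$, draw $\mathrm{Poisson}(L_J)$ random factors and let each force tails with probability $h_\phi(v)$.

Each cube $Q\in\mathcal D_j$ receives its own minibatch. Given a *budget* $s\in(0,L_j]$, draw a multiset $\mathcal B_Q$ of $\mathrm{Poisson}(L_j^2/s)$ random factors and set
$$W_Q(v)=\prod_{\phi\in\mathcal B_Q}\Big(1+\frac{s}{L_j}g_{\phi,j}(v)\Big)\ \text{ on }Q,\qquad W_Q=1\ \text{ elsewhere}.$$
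This is the weight of [1], applied to one level in one cube. To *tilt* it at $x\in Q$, draw $\mathrm{Poisson}(L_j)$ further random factors as candidates, and add each to $\mathcal B_Q$ with probability $g_{\phi,j}(x)$.

Tilting at the current value and then resampling gives a valid Markov chain. With well-chosen budgets, its output often does not depend on the current value at all. Coupling from the past [6], in its rejection form [7], then gives an exact sample.

**Algorithm 1: Exact multilevel update**

1. Choose budgets $s_Q$ for the cubes of levels $0,\dots,J$, as in Appendix B. Draw the weights independently and set $W=\prod_QW_Q$.
2. Draw $n_j\sim\mathrm{Poisson}(L_j)$ for each level, and compute
$$R=\max_x\int W(v)\Big[\exp\Big(\sum_{j:\,v\in Q_j(x)}\frac{s_{Q_j(x)}\,n_j}{L_j}\Big)-1\Big]dv.$$
3. Repeat the following round, each time with a new $t$ uniform on $[0,\int W+R]$.
   - If $t\le\int W$, draw $v\propto W$.
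   - The first time that $t>\int W$, obtain $x$ from a recursive call. Tilt each $W_{Q_j(x)}$ at $x$ using $n_j$ candidates, and call the resulting product $W^x$.
   - If $\int W<t\le\int W^x$, draw $v\propto W^x-W$.
   - If a point $v$ was drawn in this round, return it with probability $\rho(v)$.

**Theorem 1.** *Algorithm 1 returns an exact sample from the conditional distribution, so the resulting chain has $\bar\gamma=\gamma$. Its cost is $O(L^2)$ if $\alpha>d/2$, $O(L^2\log L)$ if $\alpha=d/2$, and $O((L/\log L)^{d/\alpha}\log L)$ if $\alpha<d/2$. If $d=1$ and $1/2<\alpha<1$, its expected running time is also $O(L^2)$.*

The analytic factors of [1] are Lipschitz by Cauchy's estimate. They are therefore $3/4$-smooth once $M_\phi$ is multiplied by a constant depending on the Bernstein ellipse. So Theorem 1 improves both the running time and the guarantee of PGDA.

**Pruning.** When $\alpha\le d/2$, we can spend less by discarding most cubes. A *pilot estimate* with parameters $t_0,\dots,t_J$ is $\hat U_j=\sum_{k\le j}\hat u_k$. On each cube of $\mathcal D_k$, the function $\hat u_k$ is $L_k$ times the average of $g_{\phi,k}$ over $\lceil L_k^2/t_k\rceil$ fresh random factors.

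A *sweep* starts from $F\equiv1$ at level $j=J$. A cube is *live* if $F$ does not vanish identically on it. There are two kinds of step, each acting independently on the live cubes of $\mathcal D_j$.

- **Prune$(N)$.** Give each cube the score $\sigma_Q=\int_QFe^{\hat U_j}$. Set $r_Q=1$ for the $N$ highest scores. For the remaining cubes, whose scores sum to $\sigma'$, set $r_Q=\min(1,N\sigma_Q/\sigma')$. Multiply $F$ on $Q$ by $1/r_Q$ with probability $r_Q$, and by $0$ otherwise.
- **Weight$(s)$.** Multiply $F$ by a fresh $W_Q$ with budget $s$ on each cube. Then decrease $j$ by one.

The pruning rule is in the spirit of Fearnhead and Clifford [8]. As in particle Gibbs [9], we obtain a reversible update by protecting the current value.

**Algorithm 2: Pruned multilevel update**

1. From the current value $x$, run a sweep through all levels, with the schedule of Appendix C. The cube containing $x$ always receives the multiplier $1/r_Q$, and its weights are tilted at $x$.
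2. Draw points $v\propto F$, accepting each with probability $\rho(v)$. Return the first accepted point.

**Theorem 2.** *Let $\alpha\le d/2$ and fix $\kappa<1$. Applying Algorithm 2 a suitable constant number of times to a uniformly chosen variable gives a reversible sampler with $\bar\gamma\ge\kappa\gamma$. Its cost is $O(L^2(\log\log L)^2)$ if $\alpha=d/2$, and $O((L/\log L)^{d/\alpha})$ if $\alpha<d/2$.*

## 3 Lower Bounds on the Cost

We now bound the cost of every sampler, whether or not it uses Poisson variables or interpolation.

**Theorem 3.** *Fix $\kappa\in(0,1]$. A sampler that guarantees $\bar\gamma\ge\kappa\gamma$ on all $\alpha$-smooth models has cost*
$$\Omega(L^2)\ \text{ if }\alpha>\tfrac d2,\qquad \Omega(L^2\log\log L)\ \text{ if }\alpha=\tfrac d2,\qquad \Omega\big((L/\log L)^{d/\alpha}\big)\ \text{ if }\alpha<\tfrac d2.$$
*The first bound holds even for affine factors. If $\kappa=1$, the other two improve to $\Omega(L^2\log L)$ and $\Omega((L/\log L)^{d/\alpha}\log L)$.*

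The main case is $\alpha=d/2$. We hide a peak by raising the energy by a constant at each of the levels $\ell+1,\dots,2\ell$, along a random chain of nested cubes. This resembles the hidden-path problem of [10]. Finding the peak costs $\Omega(L^2)$, and there are $\Omega(\log\log L)$ disjoint ranges of levels in which to hide it.

The difficulty is to prove that these costs add. An evaluation is an exact real number that depends on every level, so it could carry information about all the ranges at once. We prevent this by building the factors from truncated Gaussian coefficients and using the following inequality.

**Lemma 1.** *Let $X$ have density proportional to $e^{-|z|^2/2}$ on a compact convex set, with respect to Lebesgue measure on its affine hull. For every linear functional $Y$ of $X$,*
$$\mathbf E\,\big|\mathbf E[X\mid Y]-\mathbf EX\big|^2\le3.$$

Liu, Peng, Stepin and Tang [11] use a related bound for queries with finitely many answers. Their bound grows with the logarithm of the number of answers, whereas Lemma 1 allows an exact real answer.

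## 4 Conclusion

On continuous state spaces, Poisson-minibatching can be improved to an exact update of optimal cost $\Theta(L^2)$ precisely when the factors have smoothness above $d/2$. We determined the cost of keeping the whole gap at every smoothness. For a constant fraction of the gap, our bounds match except at $\alpha=d/2$, where the exponent of $\log\log L$ remains between one and two. For even $d$, the critical lower bound concerns the Zygmund class, and we do not claim it for $C^{d/2}$.

## References

[1] R. Zhang and C. De Sa. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. NeurIPS, 2019.

[2] R. Zhang, A. F. Cooper and C. De Sa. Asymptotically optimal exact minibatch Metropolis-Hastings. NeurIPS, 2020.

[3] W. Yuan and G. Wang. Markov chain Monte Carlo without evaluating the target: an auxiliary variable approach. arXiv:2406.05242.

[4] D. Holzmüller and F. Bach. Convergence rates for non-log-concave sampling and log-partition estimation. JMLR, 2025.

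[5] S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. J. Complexity, 1999.

[6] J. Propp and D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. Random Structures & Algorithms, 1996.

[7] D. Murdoch and P. Green. Exact sampling from a continuous state space. Scand. J. Statist., 1998.

[8] P. Fearnhead and P. Clifford. On-line inference for hidden Markov models via particle filters. JRSS B, 2003.

[9] C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. JRSS B, 2010.

[10] E. Arias-Castro, E. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. Ann. Statist., 2008.

[11] Y. P. Liu, R. Peng, A. Stepin and C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.

[12] C. Andrieu, A. Lee and M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. Bernoulli, 2018.

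[13] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

---

# Supplementary Material

## A Basic Estimates

Let $\beta=|\alpha-d/2|$, and let $\epsilon\in(0,1)$ be a small constant chosen in each proof. We choose the final level as follows.

- If $\alpha\ge d/2$, let $J$ be the largest integer with $L_J\ge1$. Then $L_J\le C$ and $2^{dJ}=O(L^2)$.
- If $\alpha<d/2$, let $J$ be the largest integer with $L_J\ge\epsilon J$. Then $1\le L_J\le C\epsilon J$ and $2^{dJ}=\Theta((L/\log L)^{d/\alpha})$.

In both cases $J=\Theta(\log L)$. Constants in exponents never depend on $\epsilon$. We use the same symbol for a density and its measure.

**Lemma 2.** *Let $Q\in\mathcal D_j$ have budget $s$, and let $v,v',x,y\in Q$.*

*(a) $\mathbf EW_Q(v)=e^{u_j(v)}$ and $1\le e^{-u_j(v)-u_j(v')}\,\mathbf E[W_Q(v)W_Q(v')]\le e^s$.*

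*(b) Tilting at $x$ reweights the law of $\mathcal B_Q$ by $W_Q(x)e^{-u_j(x)}$.*

*(c) After reweighting in proportion to $W_Q(x)$ or to $W_Q(x)W_Q(y)$, the mean of $W_Q(v)$ is at most $e^{u_j(v)+3s}$.*

*Proof.* Put $\lambda=L_j^2/s$ and $\eta=s/L_j\le1$, so that $\lambda\eta=L_j$ and $\lambda\eta^2=s$. The multiplicities in $\mathcal B_Q$ are independent Poisson variables. For $f\ge0$ we therefore have $\mathbf E\prod_{\phi\in\mathcal B_Q}(1+f(\phi))=e^{\lambda\mathbf Ef}$. Reweighting by this product multiplies the Poisson mean of each $\phi$ by $1+f(\phi)$. This gives (a) and (b). In (c) we have $f\le3\eta$, and the new mean is $\exp(\lambda\eta\,\mathbf E[(1+f)g_{\phi,j}(v)])\le e^{u_j(v)+3s}$. ∎

Call $Q\in\mathcal D_j$ *$z$-bad* if $\sup_Q|\hat U_j-U_j|>z$.

**Lemma 3.** *A cube of $\mathcal D_j$ is $z$-bad with probability at most $C\exp(-cz^2/\sum_{k\le j}t_k)$.*

*Proof.* On the cube, the error is a polynomial of degree at most $\lfloor\alpha\rfloor$ in each coordinate. Its supremum is at most $C$ times its largest absolute value at the nodes. At each node it is a centered sum of independent terms whose squared ranges total at most $\sum_{k\le j}t_k$. Apply Hoeffding's inequality. ∎

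For a sweep at level $j$, define
$$\nu=\frac{Fe^{U_j}\rho}{\int e^{U_J}\rho},\qquad\text{with }U_{-1}=0.$$
It starts at $\pi$ and ends proportional to $F\rho$. In an unprotected sweep, each step multiplies $\nu(v)$ by a variable $\chi(v)$ with conditional mean one, independently on different cubes. We set $\chi=1$ on cubes that are not live. After Prune$(N)$, the expected number of live cubes is at most $2N$.

**Lemma 4.** *Suppose that at most $N$ live cubes are $z$-bad in a step Prune$(N)$, and set $\delta=e^{2z+L_J}/N$. Every live cube that is not $z$-bad satisfies*
$$\nu(Q)(1/r_Q-1)\le\delta\,\nu(\mathcal X).$$

*Proof.* Divide all scores by $\int e^{U_J}\rho$. A cube that is not bad then satisfies
$$e^{-z}\nu(Q)\le\sigma_Q\le e^{z+L_J}\nu(Q).\tag{1}$$
The $N$ highest scores total at least as much as the bad scores. So $\sigma'\le e^{z+L_J}\nu(\mathcal X)$. If $r_Q<1$, then $\nu(Q)/r_Q=\nu(Q)\sigma'/(N\sigma_Q)\le\delta\nu(\mathcal X)$. ∎

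## B Proof of Theorem 1

We first reduce the theorem to a moment bound, and then choose budgets that satisfy it.

### B.1 Exactness

Suppose that a recursive call returns an independent $x\sim\pi$, which we may regard as drawn in advance. Condition on the budgets. By Lemma 2(b), the joint density of $x$ and the tilted minibatches, relative to Lebesgue measure and the untilted law, is proportional to $\rho(x)$ times the product weight at $x$. So, given the tilted minibatches, $x$ has density proportional to the function $W^x\rho$.

Each candidate at level $j$ multiplies the weight by at most $e^{s_Q/L_j}$. Hence $W\le W^x$ and $\int W^x\le\int W+R$, and Step 3 is a rejection sampler for that same function $W^x\rho$. Its output therefore has law $\pi$.

We show below that a call returns without recursing with probability at least $c$. This event depends only on the call's own randomness, so depth $k$ is reached with probability at most $(1-c)^k$. Replacing the call at depth $k$ by a sample from $\pi$ makes the output exact. Letting $k\to\infty$ proves that Algorithm 1 is exact.

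The expected cost is at most a constant times the cost of one call. That cost consists of choosing the budgets and a further
$$O\Big(\sum_j\sum_{Q\in\mathcal D_j}\frac{L_j^2}{s_Q}+L_Je^{L_J}\Big)$$
evaluations. The last term pays for the $\rho$-coins.

### B.2 The probability of returning without recursion

Since $L_j\ge2^{\alpha(J-j)}$, Chebyshev's inequality gives a constant $a=a(\alpha)$ such that, with probability at least $1/2$, $n_j\le aL_j$ for all $j$. This event is independent of $W$. Define
$$Z=\int e^{U_J},\quad p=\frac{e^{U_J}}Z,\quad w=\frac WZ,\quad S_Q=\sum_{P\supseteq Q}s_P,\quad S(x,v)=\sum_{Q\ni x,v}s_Q,$$
$$X=w(\mathcal X),\qquad Y=e^{L_J}\max_x\int w(v)\big(e^{aS(x,v)}-1\big)\,dv.$$
On that event $e^{L_J}R/Z\le Y$. Since $\rho\ge e^{-L_J}$, the call then returns before recursing with conditional probability at least $X/(X+Y)$. As $\mathbf EX=1$, Cauchy–Schwarz gives
$$\mathbf E\frac X{X+Y}\ge\frac1{\mathbf E[X(X+Y)]}.$$
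It is thus enough that, with probability at least $1/2$, the chosen budgets give $\mathbf EX^2\le C$ and $\mathbf EY^2\le C$.

Telescoping along nested cubes gives $e^{aS(x,v)}-1\le\sum_{Q\ni x,v}as_Qe^{aS_Q}$. Bounding the maximum over each level by an $\ell_2$ norm, we get
$$(\mathbf EY^2)^{1/2}\le ae^{L_J}\sum_j\Big(\sum_{Q\in\mathcal D_j}s_Q^2e^{2aS_Q}\,\mathbf Ew(Q)^2\Big)^{1/2}.\tag{2}$$
Lemma 2(a) and the same telescoping give
$$\mathbf Ew(Q)^2\le\iint_{Q\times Q}e^{S(v,v')}\,p(dv)\,p(dv')\le e^{S_Q}p(Q)^2+\sum_{P\subsetneq Q}s_Pe^{S_P}p(P)^2.\tag{3}$$

### B.3 The case $\alpha>d/2$

Take $s_Q=2^{-\beta j}$ on $\mathcal D_j$. Then $S\le C$, so $\mathbf EX^2\le C$ and $Y\le CX$. The cost is $O(\sum_jL^22^{-\beta j})=O(L^2)$.

If $d=1$ and $\alpha<1$, all weights are piecewise constant. The integrals and the maximum defining $R$ are computed by one upward and one downward pass over the $O(L^2)$ cubes. Once $x$ is known, rounds that draw no point can be skipped. With constant-time sampling of a random factor, as in [1], the running time is $O(L^2)$.

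### B.4 The case $\alpha=d/2$

Here $2^{dj}L_j^2=K^2L^2$ at every level. We first locate the heavy cubes.

**Lemma 5.** *With $O(L^2\log L)$ expected evaluations one can find sets $\mathcal H_j\subseteq\mathcal D_j$ of size at most $\lceil2^{dj/2}\rceil$ with the following property. With probability at least $1/2$, $p(Q)\le C2^{-dj/16}$ for all $j$ and all $Q\in\mathcal D_j\setminus\mathcal H_j$.*

*Proof.* Draw one pilot estimate with all $t_k=\epsilon$, at cost $O(L^2J)$. Let $j_0$ be a large constant. For $j=J,\dots,j_0$, run Prune$(\lceil2^{dj/2}\rceil)$ and then Weight$(2^{-dj/4})$, without protection. This costs $O(\sum_jL^22^{-dj/4})$. Let $\mathcal H_j$ be the $\lceil2^{dj/2}\rceil$ highest-scoring cubes at level $j$. For $j<j_0$ take $\mathcal H_j=\emptyset$; there the claim is trivial.

For small $\epsilon$, Lemma 3 shows that a cube of level $j$ is $(j/16)$-bad with probability at most $C4^{-dj}$. For large $j_0$, with probability at least $3/4$ no cube of level $j\ge j_0$ is bad. Condition on such a pilot. Lemma 4 applies with $\delta_j\le Ce^{j/8}2^{-dj/2}\le C2^{-dj/4}$.

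Let $\nu_j$ be $\nu$ just before pruning level $j$, and write $s=2^{-dj/4}$. By Lemmas 2(a) and 4, for $Q\in\mathcal D_j$ the conditional variance of $\nu_{j-1}(Q)$ is at most
$$\nu_j(Q)^2(e^s/r_Q-1)\le C2^{-dj/4}\,\nu_j(Q)\,\nu_j(\mathcal X).$$
Different cubes are conditionally independent. So $\mathbf E\nu_{j-1}(\mathcal X)^2\le(1+C2^{-dj/4})\,\mathbf E\nu_j(\mathcal X)^2$, and these second moments are bounded. By orthogonality of martingale increments,
$$\sum_{Q\in\mathcal D_j\cup\{\mathcal X\}}\mathbf E\big(\nu_j(Q)-\pi(Q)\big)^2\le C\sum_{k>j}2^{-dk/4}\le C2^{-dj/4}.$$
Except with probability $C2^{-dj/8}$, all these deviations are at most $2^{-dj/16}$. For large $j_0$, the exceptional probabilities sum to at most $1/4$.

A cube outside $\mathcal H_j$ has at most a fraction $1/\lceil2^{dj/2}\rceil$ of the total score. By (1), $\nu_j(Q)\le\delta_j\nu_j(\mathcal X)\le2\delta_j$. Thus $\pi(Q)\le C2^{-dj/16}$. Finally, $p\le e^{L_J}\pi\le C\pi$. ∎

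Set $s_Q=\epsilon2^{-dj/4}$ on $\mathcal H_j$ and $s_Q=\epsilon$ elsewhere. Each level costs $O(L^2)$, for a total of $O(L^2\log L)$.

When Lemma 5 succeeds, every $Q\in\mathcal D_j$ has $s_Qp(Q)\le C2^{-dj/16}$ and $S_Q\le\epsilon(j+1)$. Require $e^{(2a+1)\epsilon}\le2^{d/32}$. By (3),
$$s_Q\,\mathbf Ew(Q)^2\le\sum_{P\subseteq Q}s_Pe^{S_P}p(P)^2\le Cp(Q)\,e^{\epsilon j}2^{-dj/16}.$$
Taking $Q=\mathcal X$ bounds $\mathbf EX^2$. The inner sum in (2) is at most $C2^{-dj/32}$, which bounds $\mathbf EY^2$.

### B.5 The case $\alpha<d/2$

Draw a pilot estimate with $t_j=L_J2^{-\beta(J-j)}$. These parameters satisfy
$$\sum_jt_j\le C\epsilon J,\qquad \sum_j\frac{2^{dj}L_j^2}{t_j}=2^{dJ}L_J\sum_j2^{-\beta(J-j)}=O(2^{dJ}J).$$
By Lemma 3 and a union bound, $|\hat U_J-U_J|\le C\sqrt\epsilon J$ everywhere with probability at least $1/2$. Let $\hat p\propto e^{\hat U_J}$ and set
$$s_Q=\frac{t_j}{1+2^{dj}\hat p(Q)}\qquad(Q\in\mathcal D_j).$$
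Then $\sum_{Q\in\mathcal D_j}1/s_Q=2\cdot2^{dj}/t_j$. Also $L_Je^{L_J}\le2^{dJ}$ for small $\epsilon$. So the cost is $O(2^{dJ}J)$, as claimed.

We always have $S\le C\epsilon J$. When the pilot succeeds, we also have
$$s_Qp(Q)\le t_j2^{-dj}e^{C\sqrt\epsilon J}\le2^{-\beta J}e^{C\sqrt\epsilon J},$$
using $\beta<d$ and $L_J\le e^{C\epsilon J}$. Now (3) gives $\mathbf Ew(Q)^2\le e^{C\epsilon J}p(Q)^2$ and $\mathbf EX^2\le1+(J+1)2^{-\beta J}e^{C\sqrt\epsilon J}$. Then (2) gives $(\mathbf EY^2)^{1/2}\le a(J+1)2^{-\beta J/2}e^{C\sqrt\epsilon J}$. Both moments are bounded for small $\epsilon$. ∎

## C Proof of Theorem 2

### C.1 Reversibility and minorization

Let $T(x,y)$ be the transition density of Algorithm 2. By Lemma 2(b) and the definition of Prune, protecting $x$ reweights each step by $\chi(x)$. The product of these multipliers is $\nu(x)/\pi(x)$, where $\nu$ is the final measure. Therefore
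$$\pi(x)T(x,y)=\mathbf E\,\frac{\nu(x)\nu(y)}{\nu(\mathcal X)},$$
where the expectation is over an unprotected sweep and $0/0=0$. The right side is symmetric, which proves reversibility.

Following [12], we now protect two points. Let $\mathbf P^{x,y}$ reweight each step by $\chi(x)\chi(y)$ divided by its conditional mean, leaving the conditional laws of pilot estimates unchanged. Each such mean is at least one, by Lemma 2(a) and $r_Q\le1$. Hence
$$T(x,y)\ge\pi(y)\,\mathbf E^{x,y}[1/\nu(\mathcal X)].$$

Assign a threshold $z$ to each step Prune$(N)$. Call the step *accurate* if at most $N$ live cubes are $z$-bad and the cubes containing $x$ and $y$ are not. This is determined before the step's coins are flipped.

Under $\mathbf P^{x,y}$, an accurate step multiplies the expected total mass by at most $1+2\delta$, by Lemma 4. A step Weight$(s)$ multiplies it by at most $e^{3s}$, by Lemma 2(c). If $G$ is the event that all Prune steps are accurate, induction gives
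$$\mathbf E^{x,y}[\nu(\mathcal X)\mathbf 1_G]\le\exp\Big(2\sum\delta+3\sum s\Big).$$
The schedules below have $\mathbf P^{x,y}(G)\ge1/2$ and $\sum\delta+\sum s\le C$. By Cauchy–Schwarz,
$$T(x,y)\ge\pi(y)\,\frac{\mathbf P^{x,y}(G)^2}{\mathbf E^{x,y}[\nu(\mathcal X)\mathbf 1_G]}\ge c\,\pi(y).$$
Since $T$ preserves $\pi$, it follows that $T^k(x,y)\ge(1-(1-c)^k)\pi(y)\ge\kappa\pi(y)$ for a constant $k$. This holds for every variable and all values of the others. The Dirichlet form is therefore at least $\kappa$ times that of plain Gibbs sampling.

Tilting costs $O(L)$ and the final rejection step costs $O(L_Je^{L_J})$. Both are within the claimed bounds. Protection adds at most two live cubes per level.

### C.2 The schedule for $\alpha=d/2$

Draw one pilot estimate with $t_k=\epsilon(k+1)/\log(k+3)$. Its cost is
$$O\Big(2^{dJ}+L^2\sum_{k\le J}\frac{\log(k+3)}{k+1}\Big)=O(L^2\log^2J).$$
At each level $j$ run Weight$((j+1)^{-2})$. If $j\ge j_0$, first run Prune$(\lceil2^{dj}j^{-4}\rceil)$ with threshold $z=j/8$. The weights cost $O(L^2\sum_j(j+1)^{-2})=O(L^2)$. Both $\sum s$ and $\sum\delta\le C\sum_je^{j/4}j^42^{-dj}$ are bounded.

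Since $\sum_{k\le j}t_k\le\epsilon(j+1)^2/\log(j+3)$, Lemma 3 shows that for small $\epsilon$ a cube is bad with probability at most $Cj^{-6}$. By Markov's inequality, the Prune step at level $j$ is inaccurate with probability at most $Cj^{-2}$. For a large constant $j_0$, these probabilities sum to at most $1/2$.

### C.3 The schedule for $\alpha<d/2$

Let $\beta'=\min(\alpha,\beta)$ and $\ell^*=\lceil J/2\rceil$. We prune level $J$ repeatedly, as in median elimination [13]. For $\ell=J-1,\dots,\ell^*$, draw a fresh pilot estimate on the live cubes and their ancestors, with
$$t_j=\frac{\epsilon J^2}{J-\ell}\,2^{-\beta'|j-\ell|},$$
and run Prune$(2^{d\ell})$ with threshold $z=J/16$. After the last of these rounds, run Weight$(2^{-\beta'|j-\ell^*|})$ at each level $j$.

Before round $\ell$, level $j$ has at most $C2^{d\min(j,\ell)}$ live cubes in expectation. Summing geometric series on both sides of $\ell$ gives
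$$\sum_j2^{d\min(j,\ell)}L_j^2\,2^{\beta'|j-\ell|}\le C2^{d\ell}L_\ell^2\le C2^{dJ}J^22^{-2\beta(J-\ell)}.$$
Round $\ell$ thus costs $O(2^{dJ}(J-\ell)2^{-2\beta(J-\ell)})$, plus $O(2^{d\ell}(J-\ell))$ for rounding up sample sizes. The weights cost $O(2^{dJ}J^22^{-\beta J})$. The total is $O(2^{dJ})$.

By Lemma 3 and Markov's inequality, round $\ell$ is inaccurate with probability at most $Ce^{-c(J-\ell)/\epsilon}$, where $C$ does not depend on $\epsilon$. For small $\epsilon$ these probabilities sum to at most $1/2$. Finally, $\sum s\le C$ and $\sum\delta\le Je^{J/8+C\epsilon J}2^{-dJ/2}\le C$. ∎

## D Proof of Theorem 3

### D.1 Proof of Lemma 1

We use the midpoint Prékopa–Leindler inequality: if nonnegative measurable functions satisfy $h(\frac{z+z'}2)^2\ge f(z)g(z')$ for all $z,z'$, then $(\int h)^2\ge\int f\int g$.

Assume $Y$ is not constant. Let $p$ be its density and let $m(y)=\mathbf E[X\mid Y=y]$. For every vector $\theta$, convexity of the squared norm gives
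$$e^{-|(z+z')/2|^2}\ge e^{-|z-\theta|^2/2}\,e^{-|z'+\theta|^2/2}.$$
Midpoints of the slices $\{Y=y\}$ and $\{Y=y'\}$ of the convex set lie in the slice $\{Y=(y+y')/2\}$. Prékopa–Leindler on these parallel slices, followed by Jensen's inequality, gives
$$\begin{aligned}p\Big(\frac{y+y'}2\Big)^2&\ge p(y)p(y')\,e^{-|\theta|^2}\,\mathbf E[e^{\theta\cdot X}\mid Y=y]\;\mathbf E[e^{-\theta\cdot X}\mid Y=y']\\&\ge p(y)p(y')\,e^{\theta\cdot(m(y)-m(y'))-|\theta|^2}.\end{aligned}$$
Choose $\theta=(m(y)-m(y'))/2$ and take square roots. Multiply by $\frac12(p(y)+p(y'))\ge\sqrt{p(y)p(y')}$ and integrate over $y$ and $y'$. For an independent copy $Y'$ of $Y$, this gives
$$2\ge\mathbf E\,e^{|m(Y)-m(Y')|^2/8}\ge\exp\Big(\tfrac14\mathbf E|m(Y)-\mathbf EX|^2\Big).$$
The lemma follows because $4\log2<3$. ∎

### D.2 The information in adaptive evaluations

Let $\mu_\theta$ have density proportional to $e^{\theta\cdot\xi-|\xi|^2/2}$ on a cube $[-1,1]^k$. Draw $\xi^1,\dots,\xi^\Delta$ independently from $\mu_\theta$. Consider an algorithm that adaptively queries linear functionals of one $\xi^i$ at a time. Let $\mathbf P_\theta$ be the law of its transcript, including its internal randomness. Suppose it makes at most $q$ queries in expectation under $\mathbf P_0$.

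**Lemma 6.** *There is a positive semidefinite matrix $\Sigma$ with $\operatorname{tr}\Sigma\le3q$ such that, whenever $\|\theta\|_1\le1$,*
$$\mathrm{KL}(\mathbf P_0\|\mathbf P_\theta)\le C\big(\theta^\top\Sigma\theta+q\|\theta\|_1^4\big).$$
*Here $C$ is an absolute constant.*

*Proof.* Work under $\mathbf P_0$. Each query is determined by the past. By induction, given the transcript so far, the $\xi^i$ are independent, and each is a standard Gaussian restricted to an affine slice of the cube.

The posterior mean of $(\xi^1,\dots,\xi^\Delta)$ is a bounded martingale starting at zero. By Lemma 1, each query adds at most $3$ to its expected squared norm. Let $m_i$ be the final posterior mean of $\xi^i$. Then $\Sigma=\mathbf E\sum_im_im_i^\top$ has trace at most $3q$.

By conditional independence, $d\mathbf P_\theta/d\mathbf P_0=\prod_i\Lambda_i$, where $\Lambda_i$ is the posterior mean of $(d\mu_\theta/d\mu_0)(\xi^i)$. We have $\mathbf E\Lambda_i=1$ and $\Lambda_i\ge e^{-2}$. So $\mathbf E[-\log\Lambda_i]\le C\,\mathbf E(\Lambda_i-1)^2$.

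Uniformly on the cube, $d\mu_\theta/d\mu_0=1+\theta\cdot\xi+O(\|\theta\|_1^2)$. Hence $\Lambda_i-1=\theta\cdot m_i+O(\|\theta\|_1^2)$. Moreover $\Lambda_i=1$ unless $\xi^i$ was queried, and at most $q$ vectors are queried in expectation. Summing over $i$ completes the proof. ∎

### D.3 The hard models

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$, with $\int\psi\ge3/4$. Let $\psi_Q$ be its copy shifted and dilated onto $Q$. For a finite set of levels and coefficients $\xi_Q\in[-1,1]$, put
$$f_\xi=\frac12+c_0\sum_j2^{-\alpha j}\sum_{Q\in\mathcal D_j}\xi_Q\psi_Q.$$
On a cube of side $h$, the levels with $2^{-j}\le h$ contribute at most $Cc_0h^\alpha$. Each other level is within $Cc_02^{-\alpha j}(2^jh)^{\lfloor\alpha\rfloor+1}$ of its Taylor polynomial, and these errors sum to at most $Cc_0h^\alpha$. So for a small constant $c_0$, the function $f_\xi$ takes values in $[0,1]$ and is $\alpha$-smooth with bound $1$.

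Our model has one variable, so $\gamma=1$. It has $\Delta$ factors $(L/\Delta)f_{\xi^i}$ with $M_\phi=L/\Delta$, where the $\xi^i$ are drawn from $\mu_\theta$. An evaluation is a linear query to one $\xi^i$. We run one iteration of a sampler of cost $q$ from a uniform starting point, and include that point in the transcript.

Let $b(t)$ be the mean of the one-dimensional law $\mu_t$. Then $b(0)=0$, and $ct\le b(t)\le t$ on $[0,1]$. As $\Delta\to\infty$, the energy minus $L/2$ converges uniformly, in probability, to
$$V_\theta=c_0L\sum_j2^{-\alpha j}\sum_{Q\in\mathcal D_j}b(\theta_Q)\psi_Q.$$

Let $v$ be uniform on $\mathcal X$. A map $v\mapsto\theta(v)$ with finitely many values *hides a peak at level $\ell$* if both of the following hold:

- $V_{\theta(v)}$ vanishes outside $Q_\ell(v)$ for every $v$;
- $\int_{Q_\ell(v)}e^{V_{\theta(v)}}\ge2^{d\ell}$ for all $v$ in a set $G$ of measure at least $1/2$.

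**Lemma 7.** *Suppose $\theta(\cdot)$ hides a peak at level $\ell\ge\ell_0$, where $\ell_0$ is a large constant. For all sufficiently large $\Delta$,*
$$\mathbf E_v\,\mathrm{KL}(\mathbf P_0\|\mathbf P_{\theta(v)})\ge\kappa^2/4.$$
*If $\kappa=1$, the left side is at least $c\ell$.*

*Proof.* Let $\eta=2^{-d\ell}\le\kappa/10$. Fix $v\in G$ and $Q=Q_\ell(v)$. By stationarity, $\mathcal E(\mathbf 1_Q)=\int_{Q^c}\pi(dx)\,T(x,Q)$. For every realization of the factors, the gap guarantee therefore gives
$$\int\pi(dx\mid Q^c)\,T(x,Q)\ge\kappa\,\pi(Q).$$
In the limit $\Delta\to\infty$, the law $\pi(\cdot\mid Q^c)$ is uniform and $\pi(Q)\ge1-\eta$. The starting point lies in $Q^c$ with probability $1-\eta$. So for large $\Delta$, the output lies in $Q$ with $\mathbf P_{\theta(v)}$-probability at least $\kappa-3\eta$.

Under $\mathbf P_0$ the output is independent of $v$. Averaged over $v\in G$, it lies in $Q_\ell(v)$ with probability at most $2\eta$.

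By data processing and joint convexity, the average divergence over $G$ is at least the divergence between Bernoulli laws with means $p_0\le2\eta$ and $p_1\ge\kappa-3\eta$. Pinsker's inequality bounds this below by $\kappa^2/2$. If $\kappa=1$, it is also at least $(1-2\eta)\log\frac1{3\eta}-\log2\ge c\ell$. Finally, $G$ has measure at least $1/2$. ∎

### D.4 The case $\alpha=d/2$

Use all levels $j\le(\log_2L)/d$. Let $\ell$ range over the powers of two with $\ell\ge\ell_0$ and $2^{2d\ell}\le L$. There are $\Omega(\log\log L)$ such values, and the largest is $\Omega(\log L)$. Write $e_Q$ for the coordinate vectors. For a large constant $H$, define
$$\theta^\ell(v)=\frac HL\sum_{j=\ell+1}^{2\ell}2^{dj/2}\zeta_j(v),\qquad \zeta_j(v)=e_{Q_j(v)}-2^{-d}\sum_{Q\in\mathcal D_j,\ Q\subset Q_{j-1}(v)}e_Q.$$
Then $\|\theta^\ell(v)\|_1\le CH2^{d\ell}/L\le1$ for large $L$.

First we check that $\theta^\ell$ hides a peak at level $\ell$. Its energy vanishes outside $Q_\ell(v)$. On $Q_{2\ell}(v)$, only the bumps $\psi_{Q_j(v)}$ contribute, so there
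$$V_{\theta^\ell(v)}\ge cH\sum_{j=\ell+1}^{2\ell}\psi_{Q_j(v)}.$$
Let $a(v)\in[0,1]$ be the average of $\ell^{-1}\sum_{j=\ell+1}^{2\ell}\psi_{Q_j(v)}$ over $Q_{2\ell}(v)$. Its mean is $\int\psi\ge3/4$, so $a(v)\ge1/2$ on a set of measure at least $1/2$. For such $v$ and large $H$, Jensen's inequality gives
$$\int_{Q_{2\ell}(v)}e^{V_{\theta^\ell(v)}}\ge2^{-2d\ell}e^{cH\ell/2}\ge2^{d\ell}.$$

Next we bound the information. For any vector $m$, the variables $\zeta_j(v)\cdot m$ are martingale differences in $j$. Their second moments are at most $2^{-dj}\sum_{Q\in\mathcal D_j}m_Q^2$. Therefore
$$\mathbf E_v\,\theta^\ell(v)\theta^\ell(v)^\top\preceq\frac{H^2}{L^2}\,\Pi_\ell,$$
where $\Pi_\ell$ projects onto the coordinates of levels $\ell+1,\dots,2\ell$. These projections are mutually orthogonal. We take one large $\Delta$ for all $\ell$, so that $\mathbf P_0$ and $\Sigma$ do not depend on $\ell$. Lemma 6 gives
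$$\sum_\ell\mathbf E_v\,\mathrm{KL}(\mathbf P_0\|\mathbf P_{\theta^\ell(v)})\le C\Big(\frac{\operatorname{tr}\Sigma}{L^2}+q\sum_\ell\frac{2^{4d\ell}}{L^4}\Big)\le\frac{Cq}{L^2}.$$
By Lemma 7, the left side is $\Omega(\log\log L)$, and it is $\Omega(\log L)$ if $\kappa=1$. This gives both bounds on $q$.

### D.5 The case $\alpha<d/2$

Use a single level $\ell$, and let $\theta(v)=e_{Q_\ell(v)}$. By Jensen's inequality,
$$\int_{Q_\ell(v)}e^{V_{\theta(v)}}\ge2^{-d\ell}\exp(cL2^{-\alpha\ell}).$$
So this hides a peak when $L2^{-\alpha\ell}\ge C\ell$. The largest such $\ell$ has $\ell=\Theta(\log L)$ and $2^{d\ell}=\Theta((L/\log L)^{d/\alpha})$.

An evaluation in a cube $Q$ reveals at most one coefficient $\xi^i_Q$. By the chain rule, $\mathrm{KL}(\mathbf P_0\|\mathbf P_{e_Q})$ is at most $C$ times the $\mathbf P_0$-expected number of evaluations in $Q$. Its average over $Q$ is thus at most $Cq2^{-d\ell}$. Lemma 7 gives $q\ge c2^{d\ell}$, and $q\ge c\ell2^{d\ell}$ if $\kappa=1$.

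### D.6 Affine factors

This is a two-point argument like that of [2]. Use the factors $(L/\Delta)(\frac12+c_0\xi^iv_1)$, where $v_1$ is the first coordinate of the variable, the $\xi^i\sim\mu_\theta$ are scalars, and $\theta\in\{0,1/L\}$. For small $c_0$ these factors are $\alpha$-smooth and satisfy the analyticity assumption of [1]. As $\Delta\to\infty$, the two targets converge to the uniform law and to a law proportional to $e^{tv_1}$ with $c\le t\le C$. These limits are at total variation distance at least some constant $c_1>0$.

For a mean-zero $f\in L^2(\pi)$, the gap guarantee gives
$$\big\|\tfrac12(f+Tf)\big\|^2\le\|f\|^2-\tfrac12\mathcal E(f)\le(1-\kappa/2)\|f\|^2.$$
The adjoint operator obeys the same bound. With probability tending to one, the uniform law has bounded density relative to $\pi$. Hence a constant number of steps of the lazy chain, from a uniform start, produces a law within $c_1/4$ of the corresponding limit.

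The two transcript laws of this run are then at total variation distance at least $c_1/2$. By Pinsker's inequality, their divergence is at least $c$. The run reads at most $Cq$ coefficients in expectation, and each contributes $\mathrm{KL}(\mu_0\|\mu_{1/L})\le C/L^2$. Therefore $q\ge cL^2$. ∎
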